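# Worst-Case Optimal Defence against Action Deception in Games on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In action deception, Player 1 (P1) conceals some of her moves so that Player 2 (P2) loses a game he could have won. We ask how well P2 can defend himself when he has no list or prior of what may be concealed. Our games are finite, turn-based and deterministic. Suppose that P1 has private transitions at no more than $k$ states, and that a fully informed P2 could win while confining the play to $w$ of her states, not counting the initial state. We establish two main results. (1) In reachability games, a linear-time randomized defence that knows neither $k$ nor $w$ wins with probability at least $1/\binom{k+w}{k}$, whatever the size of the game. For every $k$ and $w$, no larger probability can be guaranteed in all games. (2) In games with finitely many levels of loss, including graded reachability and prefix-independent objectives, we characterize all guarantees that P2 can obtain in every game when he learns private transitions only by observing them. With $m+1$ levels, the best guarantee for given $k,w\ge1$ solves an explicit recurrence and tends to $k^kw^w/(k+w)^{k+w}$ as $m\to\infty$.

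## 1 Introduction

A reachability game is played on a graph between P1 (she), who wants to visit a set of goal states, and P2 (he), who wants to avoid it. Kulkarni and Fu (2021) study such games when P1 has private actions. Their P2 plays moves that are safe in the game he perceives, and they prove two contrasting results. Deception does not enlarge P1's sure-winning region, because some apparently safe strategy of P2 is safe in truth. It can enlarge her almost-sure winning region, provided that P2 keeps randomizing over all his apparently safe moves.

Neither result tells P2 what to do. The strategy in the first depends on actions he does not know, and the strategy in the second keeps giving him chances to err. We therefore ask: *if P2 would win the true game, with what probability can he win when he knows only the perceived one?*

The answer depends on two numbers. The first, $w$, counts the states of P1 that an informed P2 must be prepared to enter. The second, $k$, counts the states where a private transition can harm him. In reachability games, P2 can put P1's states in a random order of suspicion, once, and then play a memoryless strategy. He wins with probability at least $1/\binom{k+w}{k}$ for all $k$ and $w$ simultaneously (Theorem 1), and this is exactly the worst-case optimum (Theorem 2). By contrast, the optimum for an individual game is NP-hard to approximate, even against one private transition (Theorem 3).

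The problem changes when goals cause different amounts of damage, because P2 no longer knows which outcome to aim for. We give a defence with one risk budget for each level of loss. Our main theorem states that random choices of these budgets account for every guarantee that holds in all games, if P2 learns only from the transitions he observes (Theorem 4). It yields the exact worst-case probability of doing as well as an informed player (Theorem 5). For $k=w=1$, this is $1/2$ with two outcomes, $3/8$ with three, $2\sqrt2-5/2$ with four, and $1/4$ in the limit.

### 1.1 Related Work

Action deception has been extended to concurrent stochastic games (Shi, Han, & Fu, 2023), and related models treat hidden sensors (Udupa et al., 2024). These works synthesize the deceiver's strategy against a prescribed model of her opponent. We optimize the opponent instead.

Several lines of work consider a player with an unreliable model. Resilient synthesis maximizes the number of disturbances a strategy tolerates, with the possible disturbances given as input (Dallal, Neider, & Tabuada, 2016; Neider, Weinert, & Zimmermann, 2017). Grover et al. (2026) study resilience in stochastic systems. Aminof et al. (2021) synthesize against several given environment specifications, and Raskin and Sankur (2014) against a given list of Markov decision processes. Closest in spirit, Asta and Avni (2026) compute optimal randomized strategies against an opponent who follows one strategy from a given list. In our problem no list is given, and any transition out of a P1 state may exist. Guessing the $k$ dangerous states among $n$ succeeds with probability $1/\binom nk$, which vanishes as the game grows. We know of no earlier guarantee for this problem that is independent of $n$.

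Some of our tools are classical. The random-order count is the one used by Lubell (1966) for Sperner's theorem and by Katona (1974) for the set-pairs bound of Bollobás (1965). The weights $x^w(1-x)^k$ appear in Tuza's (1987) set-pairs inequality and in random separation (Cai, Chan, & Chan, 2006). A limit of $1/4$ arises for a similar reason in Trotter and Winkler (1998). Our impossibility proofs average over true games, following Yao (1977). Main and Randour (2022) study the difference between randomizing once and randomizing at every step.

**Structure of this paper.** Section 2 fixes notation and Section 3 states the problem. Section 4 treats reachability games and Section 5 treats graded losses. Section 6 computes the optimal guarantees, and Section 7 concludes. Appendix A contains an asymptotic calculation.

## 2 Preliminaries

**Notation.** We write $S^*$ and $S^\omega$ for the finite and infinite sequences over $S$, and we set $0^0=1$.

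**Definition 1 (Game on a Graph).** An *arena* $G=\langle S_1,S_2,E,s_0\rangle$ consists of a finite set $S=S_1\cup S_2$, partitioned into P1's and P2's states, transitions $E\subseteq S\times S$ giving every state a successor, and an initial state $s_0$. A *game* is an arena together with a Borel *loss* $\ell:S^\omega\to\{0,\dots,m\}$, where $m\ge1$, such that
$$\ell(h\rho')\le\max\{\ell(h\rho),\ \ell(\rho')\}\qquad\text{for all }h\in S^*,\ \rho,\rho'\in S^\omega. \tag{1}$$

The owner of the current state chooses its successor. This produces an infinite *run*, whose loss P2 wants to keep small. A *strategy* maps each finite sequence ending in a player's state to a successor of that state. Throughout, $U=S_1\setminus\{s_0\}$ and $n=|U|$.

Two families of losses satisfy (1).

- *Graded reachability.* Each state has a damage $c(s)\in\{0,\dots,m\}$, and $\ell(\rho)=\max_i c(\rho_i)$. For $m=1$ this is the reachability game with goal set $F=c^{-1}(1)$, which P2 *wins* if the loss is $0$.
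- *Prefix-independent losses*, for which $\ell(h\rho)=\ell(\rho)$. Examples are Büchi and parity conditions, and a mean payoff compared with $m$ thresholds.

A set is a *trap* if each of its P1 states has all its successors in the set and each of its P2 states has some successor in the set. The *attractor* $\mathsf{Attr}(Z)$ is the set of states from which P1 can force a visit to $Z$. Its complement is the largest trap disjoint from $Z$.

**Example 1 (Part A).** P1 owns $s_0,u_1,u_2$, and P2 owns $q$ and the absorbing goal $f$. The other transitions are $s_0\to q$, and $q\to u_i\to s_0$ for $i=1,2$. The goal is unreachable, so both moves at $q$ look safe. Up to renaming and the extra initial state, this is the perceived game in the running example of Kulkarni and Fu.

## 3 Games with Unknown Private Transitions

We represent private actions by the transitions they add. For $H\subseteq(S_1\times S)\setminus E$, let $G+H$ be the arena with transitions $E\cup H$.

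**Assumption 1 (Information Structure).** The true arena is $G+H$.

- P2 knows $G$ and $\ell$, and observes the states visited. He has no other information about $H$.
- P1 knows $G$, $\ell$, $H$ and the distribution from which P2 draws his strategy.

Thus P2 learns a private transition when P1 uses it. Kulkarni and Fu also allow an inference mechanism that discloses further actions at that moment. Our defences do not need one.

**Definition 2 (Defence).** A *defence* is a probability distribution over P2's strategies that depends only on $G$ and $\ell$.

**Example 1 (Part B).** Let $H_i=\{(u_i,f)\}$. An informed P2 wins both $G+H_1$ and $G+H_2$. Suppose instead that he samples from a fixed distribution at each visit to $q$. Some $u_i$ has positive probability, and P1 then wins $G+H_i$ almost surely. If he tosses a fair coin once and always repeats his choice, he wins either game with probability $1/2$.

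We compare a defence with what an informed P2 could do.

**Definition 3 (Refuge).** Let $0\le j<m$. A set $W\ni s_0$ is a *$j$-refuge* if, from every state of $W$, P2 has a strategy in $G+H$ all of whose runs stay in $W$ and have loss at most $j$. Its *breach* is
$$B=\{u\in S_1 : (u,v)\in H\text{ for some }v\notin W\}.$$
The refuge has *type* $(j,k,w)$, where $k=|B|$ and $w=|W\cap U|$.

The number $k$ is at most the number of states with a private transition. For both families in Section 2, a $j$-refuge exists exactly when an informed P2 can guarantee loss at most $j$. Indeed, deleting a prefix does not increase these losses, so the states reachable under such a strategy form a refuge.

**Lemma 1.** *A refuge $W$ is a trap in both $G+H$ and $G$, and its breach satisfies $B\subseteq U\setminus W$.*

*Proof.* P2 can stay in $W$ from each of its states, so $W$ is a trap in $G+H$. Deleting transitions of P1 preserves this. A state of $B$ belongs to P1 and has a successor outside $W$, so it is not in $W$. In particular, it is not $s_0$. ∎

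**Example 1 (Part C).** In $G+H_1$, the set $\{s_0,q,u_2\}$ is a refuge of type $(0,1,1)$, with breach $\{u_1\}$.

**Definition 4 (Achievable Guarantee).** Fix $m$. A function $p(j,k,w)$, defined for $0\le j<m$ and integers $k,w\ge0$, is *achievable* if every game with losses in $\{0,\dots,m\}$ has a defence with the following property. For every $H$, every refuge in $G+H$ of any type $(j,k,w)$, and every strategy of P1,
$$\Pr[\ell\le j]\ge p(j,k,w).$$

**Problem 1.** Under Assumption 1, determine all achievable guarantees and synthesize defences that attain them.

## 4 Synthesis of a Defence in Reachability Games

### 4.1 The Random-Order Defence

Algorithm 1 treats P1's states as additional goals, one at a time and in random order. P2 prefers the successor that remains safe for longest during this process. All attractors are computed in the perceived arena $G$.

> **Algorithm 1 (Random-Order Defence)**
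> 1. Draw a uniformly random ordering $u_1,\dots,u_n$ of $U$.
> 2. Set $Z_0=\mathsf{Attr}(F)$ and $Z_i=\mathsf{Attr}(Z_{i-1}\cup\{u_i\})$ for $i=1,\dots,n$.
> 3. Let $\mathsf{rank}(s)$ be the least $i$ with $s\in Z_i$, or $\infty$ if there is none.
> 4. At each P2 state, move to a fixed successor of maximum rank.

**Example 1 (Part D).** The ordering $u_1,u_2$ gives $Z_0=\{f\}$, $Z_1=\{f,u_1\}$ and $Z_2=S$, so P2 always moves to $u_2$. The other ordering is symmetric. The algorithm therefore reproduces the single coin toss of Part B.

**Theorem 1.** *In a reachability game, Algorithm 1 runs in time $O(|S|+|E|)$. If $G+H$ has a refuge of type $(0,k,w)$, then P2 wins with probability at least $1/\binom{k+w}{k}$, even if P1 is told the ordering.*

*Proof.* The standard attractor computation keeps, for each P2 state, a count of its successors not yet attracted. If these counts are retained from one $Z_i$ to the next, each transition is processed at most once. This gives the running time.

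Let $W$ be the refuge and $B$ its breach. By Lemma 1, $B$ and $W\cap U$ are disjoint subsets of $U$. With probability $k!\,w!/(k+w)!$, every state of $B$ precedes every state of $W\cap U$. We show that every run then avoids $F$.

Let $i$ be the last position occupied by a state of $B$, with $i=0$ if $B$ is empty. The trap $W$ is disjoint from $F\cup\{u_1,\dots,u_i\}$, so it is disjoint from the attractor $Z_i$ of that set. In particular, $s_0\notin Z_i$. Consider any state $s\notin Z_i$.

- If $s\in S_2$, some successor has rank greater than $i$, and hence so does the chosen one.
- If $s\in S_1$, every transition of $E$ from $s$ ends outside $Z_i$. Since $B\subseteq Z_i$, we have $s\notin B$. Every private transition from $s$ therefore ends in $W$, which is also outside $Z_i$.

So the run never enters $Z_i$, which contains $F$. ∎

**Corollary 1.1.** *If an informed P2 wins from $s_0$, then P1 beats Algorithm 1 with probability at most $1-1/\binom{n}{\lfloor n/2\rfloor}$.*

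This follows from $k+w\le n$. Against this defence, P1 wins almost surely only from her non-deceptive winning region.

The defence is compatible with Kulkarni and Fu's requirement that P2 choose moves he perceives as safe. On the event used in the proof, the run stays in his true winning region. His moves are then safe under every perception that omits some of P1's transitions. He may therefore override any move that his current perception shows to be losing, without weakening Theorem 1.

### 4.2 Optimality

Let $\mathcal J$ be a nonempty family of nonempty subsets of a set $U$. The reachability game $G(\mathcal J)$ has P1 states $\{s_0\}\cup U$, a P2 state $q_J$ for each $J\in\mathcal J$, and an absorbing goal $f\in S_2$. Its other transitions are $s_0\to q_J$, $q_J\to u$ for $u\in J$, and $u\to s_0$ for $u\in U$.

**Theorem 2.** *For all $k,w\ge1$ there is a reachability game with the following property. For every defence, there are a set $H$ of $k$ private transitions, a refuge of type $(0,k,w)$, and a strategy of P1 against which P2 wins with probability at most $1/\binom{k+w}{k}$.*

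*Proof.* Take $G(\mathcal J)$, where $|U|=k+w$ and $\mathcal J$ consists of all subsets of size $k+1$. For a $k$-subset $B\subseteq U$, let $H_B=B\times\{f\}$. Every $J\in\mathcal J$ has an element outside $B$, so $S\setminus(B\cup\{f\})$ is a refuge of type $(0,k,w)$.

Fix an order on $U$. In each of the first $w$ rounds, P1 moves from $s_0$ to $q_J$, where $J$ consists of the first $k+1$ unvisited states of $U$. From a state of $B$ she moves to $f$, and from any other state of $U$ she returns to $s_0$.

Fix a strategy $\sigma$ of P2. If P1 always returned to $s_0$, these rounds would visit a set $A_\sigma$ of $w$ states of $U$, which does not depend on $B$. The actual run agrees with this one until it meets $B$. Hence $\sigma$ wins only if $B=U\setminus A_\sigma$. The winning probabilities of any defence, summed over the $\binom{k+w}{k}$ choices of $B$, are therefore at most $1$. ∎

A single private action can supply all of $H_B$, and its first use decides the game. Theorem 2 thus holds whatever P2 may infer from seeing a private action.

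Particular games may admit better defences. For a reachability game that P2 perceives as winning, let $\mathsf{opt}(G)$ be the best winning probability he can guarantee against all $H$ with $|H|\le1$ for which he wins $G+H$ when informed. For $n\ge1$, Algorithm 1 guarantees at least $1/n$, which is within a factor $n$ of $\mathsf{opt}(G)$.

**Theorem 3.** *For every $\varepsilon>0$, it is NP-hard to approximate $\mathsf{opt}(G)$ within a factor $n^{1-\varepsilon}$.*

*Proof.* Let $\mathcal J$ be the nonempty edge set of a simple graph $\Gamma$ on $U$, and let $G=G(\mathcal J)$. A private transition that does not end in $f$ is harmless. The transition $(s_0,f)$ is excluded, because an informed P2 would lose. The remaining cases are $(u,f)$ with $u\in U$, all of which an informed P2 wins.

Let P1 visit every $q_J$ once, in a fixed order. For a strategy $\sigma$, the states of $U$ left unvisited when she always returns to $s_0$ form an independent set $I_\sigma$. If she uses $(u,f)$ as soon as possible, then $\sigma$ wins only if $u\in I_\sigma$. Conversely, P2 can avoid any independent set forever. Hence
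$$\mathsf{opt}(G)=\max_\lambda\ \min_{u\in U}\ \Pr_{I\sim\lambda}[u\in I]=\frac1{\chi_f(\Gamma)},$$
where $\lambda$ ranges over distributions on independent sets and $\chi_f$ is the fractional chromatic number.

The chromatic number satisfies $\chi_f\le\chi\le(1+\ln n)\chi_f$ (Lovász, 1975). For every $\varepsilon'>0$, it is NP-hard to approximate within $n^{1-\varepsilon'}$ (Zuckerman, 2007). Taking $\varepsilon'=\varepsilon/2$ proves the claim. ∎

## 5 Synthesis of a Defence under Graded Losses

With two outcomes, P2 loses nothing by assuming that he can win. With three or more, that assumption has a cost.

**Example 1 (Part E).** Give $f$ damage $2$, and add a P2 state $d$ of damage $1$ with $q\to d\to s_0$. In $G+H_1$, loss $0$ is attainable, and moving to $d$ is a mistake. In $G+(H_1\cup H_2)$, the best loss is $1$, and every other move at $q$ is a mistake. P2 must choose before he can tell these games apart.

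### 5.1 The Budgeted Defence

**Definition 5 (Budget Vector).** A *budget vector* is a sequence $0=a_0\le a_1\le\dots\le a_m=1$.

Informally, $a_{j+1}$ is the fraction of P1's states that P2 is willing to risk in order to keep the loss at most $j$.

> **Algorithm 2 (Budgeted Defence with budget vector $a$)**
> 1. Draw independent uniform labels $\xi_u\in(0,1]$ for $u\in U$. Put $S(x)=S\setminus\{u\in U:\xi_u>x\}$ and $K=\emptyset$.
> 2. Let $s$ be the current state. For $0\le i<m$, let $r_i$ be the least $x\in[0,1]$ such that P2 has a strategy from $s$ in $G+K$ whose runs all stay in $S(x)$ and have loss at most $i$. Put $r_i=\infty$ if there is none.
> 3. Take the least $i$ with $r_i\le a_{i+1}$, and follow a strategy witnessing $r_i$, started afresh at $s$. If there is no such $i$, play arbitrarily.
> 4. When P1 uses a transition outside $E\cup K$, add it to $K$ and return to Step 2 with the same labels.

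Only $x=0$ and the $n$ labels need to be tried in Step 2. Each execution of that step therefore solves at most $m(n+1)$ games of complete information.

Let $X$ be the maximum of $w$ independent uniform labels, and let $Y$ be the minimum of $k$ further independent ones. We take $X=0$ if $w=0$ and $Y=\infty$ if $k=0$. For $0\le a\le b\le1$, define
$$\Phi_{k,w}(a,b)=\Pr\big[X\le b,\ Y>\max\{a,X\}\big]=a^w(1-a)^k+\int_a^b w\,x^{w-1}(1-x)^k\,dx. \tag{2}$$
The two terms correspond to $X\le a$ and $a<X\le b$, and the integral is $0$ when $w=0$. The function $\Phi_{k,w}$ is continuous, nonincreasing in $a$ and nondecreasing in $b$.

**Lemma 2.** *If $G+H$ has a refuge of type $(j,k,w)$, then Algorithm 2 keeps the loss at most $j$ with probability at least $\Phi_{k,w}(a_j,a_{j+1})$, even if P1 is told the labels.*

*Proof.* Let $W$ be the refuge and $B$ its breach. Let $X$ be the largest label in $W\cap U$, let $Y$ be the smallest label in $B$, and put $z=\max\{a_j,X\}$. By Lemma 1 and (2), the event
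$$X\le a_{j+1}\quad\text{and}\quad Y>z$$
has probability $\Phi_{k,w}(a_j,a_{j+1})$. Assume that it occurs. Divide the run into phases, one for each execution of Step 2.

Suppose that a phase begins at $s\in W$. The refuge strategy from $s$ also works in $G+K$, where P1 has no more transitions than in $G+H$. Since $W\subseteq S(X)$, we get $r_j\le X\le a_{j+1}$. Step 3 therefore selects some $i\le j$.

If $i=j$, then $r_i\le X\le z$. If $i<j$, then $r_i\le a_{i+1}\le a_j\le z$. In both cases the phase stays in $S(z)$, which is disjoint from $B$ because $Y>z$. A private transition that ends the phase thus starts outside $B$, and so ends in $W$. As $s_0\in W$, induction shows that every phase begins in $W$ and selects a level at most $j$.

There are at most $|H|+1$ phases, so the run has the form $h_1\cdots h_t\rho$, where $\rho$ is the last phase. We have $\ell(\rho)\le j$. Each $h_e$ extends to a run $h_e\rho_e$ that follows the strategy of its phase in the arena known during that phase, so $\ell(h_e\rho_e)\le j$. Applying (1) for $e=t,t-1,\dots,1$ gives $\ell(h_1\cdots h_t\rho)\le j$. ∎

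### 5.2 Optimality

We now construct games in which P1 can extract a budget vector from any strategy of P2.

**Definition 6 (Interrogation Game).** The graded reachability game $G_n$ has the following components.

- P1 owns $s_0$ and the states of $U=\{1,\dots,n\}$.
- P2 owns $d_0,\dots,d_m$ and a state $q_{i,J}$ for each $0\le i<m$ and each nonempty $J\subseteq U$.
- The state $d_i$ has damage $i$, and all other states have damage $0$.
- The successors of $q_{i,J}$ are $d_{i+1}$ and the elements of $J$. Every other state has the single successor $s_0$.

At $q_{i,J}$, P2 must either risk a state of $J$ or accept damage $i+1$.

**Lemma 3.** *For every defence in $G_n$ there is a distribution $\mu_n$ on budget vectors with the following property. For all $j<m$ and $k+w\le n$, there are a true arena with a refuge of type $(j,k,w)$ and a strategy of P1 such that*
$$\Pr[\ell\le j]\le \mathbb E_{a\sim\mu_n}\Phi_{k,w}(a_j,a_{j+1})+\frac{(k+w)^2}{n}.$$

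*Proof.* **The budgets.** Fix a strategy $\sigma$ of P2. It is defined on all state sequences, so we can construct the following *reference sequence* without specifying a true arena.

P1 proceeds through stages $i=0,\dots,m-1$. Let $V$ denote the current set of unvisited states of $U$. If $V$ is empty, the stage ends. Otherwise she moves from $s_0$ to $q_{i,V}$. If P2 picks a state of $V$, she returns to $s_0$ and the stage continues. If he picks $d_{i+1}$, the play returns to $s_0$ and the stage ends.

Let $N_0=0$, and let $N_{i+1}$ be the number of states of $U$ visited by the end of stage $i$. Let $\mathrm{pos}:U\to\{1,\dots,n\}$ number the visited states in order of visit, followed by the others in increasing order. Define
$$a(\sigma)=(0,\ N_1/n,\ \dots,\ N_{m-1}/n,\ 1).$$
Let $\mu_n$ be the distribution of $a(\sigma)$ under the defence. It does not depend on $j$, $k$ or $w$.

**The true arenas.** Fix $j$ and disjoint sets $C,B\subseteq U$ with $|C|=w$ and $|B|=k$. Let $H$ consist of

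- $s_0\to q_{i,J}$ for all $i<j$ and all $J$;
- $s_0\to q_{j,J}$ for all $J$ that meet $C$;
- $s_0\to d_j$;
- $u\to d_m$ for all $u\in B$.

Let $W$ consist of $s_0$, the set $C$, the states $d_0,\dots,d_j$, and the states $q_{i,J}$ listed above. P2 stays in $W$ by choosing $d_{i+1}$ at $q_{i,J}$ when $i<j$, and an element of $C$ when $i=j$. Thus $W$ is a $j$-refuge. Its breach is $B$, so its type is $(j,k,w)$. The transition to $d_j$ makes $j$ the best loss an informed P2 can guarantee.

**The attack.** P1 follows the reference procedure through stages $0,\dots,j$, with two changes. On reaching a state of $B$, she moves to $d_m$ and stops. In stage $j$, she stops as soon as all of $C$ has been visited, which may be at the start of that stage. After stopping or completing stage $j$, she stays at $s_0$ forever. Her moves are legal, because $V$ meets $C$ whenever she moves to $q_{j,V}$.

Suppose that $\sigma$ keeps the loss at most $j$. Then the run visits neither $B$ nor $d_{j+1}$. It therefore agrees with the reference sequence throughout the stages before $j$, and in stage $j$ until all of $C$ has been visited. Put $x=\max\mathrm{pos}(C)$ and $y=\min\mathrm{pos}(B)$, with values $0$ and $\infty$ for empty sets. The run visits the first $\max\{N_j,x\}$ states in the numbering, all by the end of stage $j$. Hence
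$$x\le N_{j+1}\quad\text{and}\quad y>\max\{N_j,x\}. \tag{3}$$

**Averaging.** Choose $(C,B)$ uniformly among disjoint pairs of sizes $(w,k)$, independently of $\sigma$. To bound the probability of (3), draw $k+w$ independent uniform labels $\xi$ and round each to $\lceil n\xi\rceil$. The rounded values are distinct except with probability at most $(k+w)^2/n$. Conditioned on being distinct, they are distributed as the positions of $C$ and $B$.

If the rounded values satisfy (3), then the labels satisfy $X\le N_{j+1}/n$ and $Y>\max\{N_j/n,X\}$. So (3) has probability at most
$$\Phi_{k,w}(N_j/n,\ N_{j+1}/n)+(k+w)^2/n.$$
Replacing $N_m/n$ by $1$ can only increase this bound. Averaging over $\sigma$ shows that some pair $(C,B)$ satisfies the inequality of the lemma. ∎

**Theorem 4.** *Under Assumption 1, a guarantee $p$ is achievable if and only if there is a probability distribution $\mu$ on budget vectors such that*
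$$p(j,k,w)\le\mathbb E_{a\sim\mu}\,\Phi_{k,w}(a_j,a_{j+1})\qquad\text{for all }j,k,w. \tag{4}$$
*The condition is necessary even if the guarantee is required only in graded reachability games.*

*Proof.* If (4) holds, draw $a$ from $\mu$, run Algorithm 2, and apply Lemma 2.

Conversely, for each $n$, apply Lemma 3 to a defence that achieves $p$ in $G_n$. The set of budget vectors is compact, so a subsequence of $(\mu_n)$ converges weakly to some $\mu$. Each $\Phi_{k,w}$ is continuous. Passing to the limit along this one subsequence gives (4) for every $j,k,w$. ∎

For $m=1$, the only budget vector is $(0,1)$, and $\Phi_{k,w}(0,1)=1/\binom{k+w}{k}$. The guarantee of Theorem 1 therefore extends to every win-or-lose objective satisfying (1), including parity objectives.

For $m\ge2$, caution has an unavoidable cost. Suppose that P2 insists on $p(0,0,1)=1$, that is, on certain success when a $0$-refuge with $w=1$ has an empty breach. Then (4) forces $a_1=1$ almost surely, and hence $p(j,k,w)=0$ for all $j,k\ge1$.

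## 6 Exact Values of the Guarantee

Fix $k,w\ge1$. Let $v_m(k,w)$ be the largest value of $\min_j p(j,k,w)$ over achievable guarantees $p$. This is the best probability with which P2 can match a refuge with parameters $k,w$ without knowing its level. Define
$$\alpha(x)=\int_0^x w\,t^{w-1}(1-t)^k\,dt,\qquad \beta(x)=\int_0^x k\,t^{w}(1-t)^{k-1}\,dt.$$
Both functions increase strictly on $[0,1]$, from $0$ to $1/\binom{k+w}{k}$. Their difference is $g(x)=\alpha(x)-\beta(x)=x^w(1-x)^k$, so
$$\Phi_{k,w}(a,b)=\alpha(b)-\beta(a).$$
The maximum of $g$ is $g^*=k^kw^w/(k+w)^{k+w}$, attained only at $x^*=w/(k+w)$.

**Theorem 5.** *For $k,w\ge1$, the value $v_m(k,w)$ is the unique number $v$ for which some budget vector satisfies*
$$\alpha(a_{j+1})-\beta(a_j)=v\qquad(0\le j<m). \tag{5}$$
*Algorithm 2 with this vector attains it. Moreover, $g^*\le v_m(k,w)\le g^*+\alpha(1)/m$.*

*Proof.* The function $\alpha\circ\beta^{-1}$ is concave, because its derivative at $\beta(x)$ is $w(1-x)/(kx)$, which decreases in $x$. Given $\mu$, define a budget vector $\bar a$ by $\beta(\bar a_j)=\mathbb E_\mu\beta(a_j)$. Jensen's inequality gives $\alpha(\bar a_j)\ge\mathbb E_\mu\alpha(a_j)$. By Theorem 4, $v_m(k,w)$ is therefore the maximum over budget vectors of
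$$M(a)=\min_j\big(\alpha(a_{j+1})-\beta(a_j)\big).$$

Maximize $M$ over the larger compact set where $a_0=0$, $a_m=1$ and the other coordinates lie anywhere in $[0,1]$. Setting those coordinates to $x^*$ shows that the maximum is at least $g^*$. Every maximizer thus satisfies $\alpha(a_{j+1})\ge\beta(a_j)+g^*\ge\alpha(a_j)$, so it is a budget vector. Its first and last terms are positive, so its inner coordinates lie in $(0,1)$.

Suppose that the $m$ terms of a maximizer are not all equal. Then a minimal term is adjacent to a larger one. A small change in their shared coordinate makes both exceed the minimum. Repeating this step eventually increases $M$, a contradiction. Hence (5) holds with $v=v_m(k,w)$.

If $a$ and $a'$ solve (5) with values $v<v'$, induction gives $a_j<a'_j$ for all $j\ge1$. This contradicts $a_m=a'_m=1$, so the value is unique. Finally, summing (5) gives $mv=\alpha(1)+\sum_{j<m}g(a_j)\le\alpha(1)+mg^*$. ∎

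For $k=w=1$, equation (5) reads $(1-a_{j+1})^2+a_j^2=1-2v$. Table 1 lists its first solutions, and Appendix A gives the rate of convergence.

| Outcomes $m+1$ | Budgets $a_1,\dots,a_{m-1}$ | $v_m(1,1)$ |
|---|---|---|
| 2 | none | $1/2$ |
| 3 | $1/2$ | $3/8$ |
| 4 | $\sqrt2-1,\ 2-\sqrt2$ | $2\sqrt2-5/2\approx0.328$ |
| 5 | $3/8,\ 1/2,\ 5/8$ | $39/128\approx0.305$ |
| $\to\infty$ | | $\to1/4$ |

*Table 1: Optimal worst-case guarantees for $k=w=1$.*

These budgets depend on $k$, $w$ and $m$. Theorem 4 also determines the guarantees that hold for all of them at once.

**Corollary 4.1.** *A guarantee $p(k,w)$ that does not depend on $j$ is achievable for every $m$ if and only if there is a probability distribution $\nu$ on $[0,1]$ such that*
$$p(k,w)\le\int_0^1x^w(1-x)^k\,d\nu(x)\qquad\text{for all }k,w\ge0.$$

*Proof.* Given $\nu$, draw $x\sim\nu$ and set every inner budget to $x$. Then $a_j\le x\le a_{j+1}$ for all $j<m$, so $\Phi_{k,w}(a_j,a_{j+1})\ge\Phi_{k,w}(x,x)=x^w(1-x)^k$.

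Conversely, average (4) over $j$. The integrals in (2) sum to at most $1$, so
$$p(k,w)\le\int_0^1x^w(1-x)^k\,d\nu_m(x)+1/m,$$
where $\nu_m$ is the distribution of $a_j$ for $a\sim\mu$ and a uniform $j<m$. Take a weak limit along a subsequence. ∎

For example, the uniform distribution gives the guarantee $1/\big((k+w+1)\binom{k+w}{k}\big)$ for every number of levels.

## 7 Conclusion

We studied action deception from the side of the deceived player, in finite, turn-based, deterministic games. In reachability games, one random ordering of the opponent's states gives a guarantee that is independent of the size of the game and optimal in the worst case. With graded losses, P2 must also decide how much risk each outcome is worth, and random budget vectors describe all the trade-offs available across games.

The optimality statements are worst-case statements, and our extremal games can be exponentially large in the number of P1 states. The necessity half of Theorem 4 also uses many private transitions out of the initial state. These lead into the refuge, so they do not count towards $k$, and P2 discovers them one at a time. For $m\ge2$, we have not determined whether he can do better when the total number of private transitions is bounded, or when he has a stronger inference mechanism. Stochastic and concurrent arenas also remain open.

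## Appendix A. Rate of Convergence

The following is the usual estimate for the passage of an iteration near a tangency (Pomeau & Manneville, 1980).

**Proposition 1.** *For fixed $k,w\ge1$, as $m\to\infty$,*
$$v_m(k,w)=g^*\left(1+\frac{2\pi^2kw}{(k+w)\,m^2}+o(m^{-2})\right).$$

*Proof.* Let $a$ solve (5), and put $\delta=v_m(k,w)-g^*$. By Theorem 5, $\delta\ge0$ and $\delta\to0$. If $\delta=0$, induction on (5) gives $a_j<x^*$ for all $j$, contradicting $a_m=1$. Hence $\delta>0$.

Put $y_j=\alpha(a_j)$, $y^*=\alpha(x^*)$ and $D(y)=g^*-g(\alpha^{-1}(y))$. Then (5) becomes
$$y_{j+1}=y_j+\delta+D(y_j).$$
The function $D$ is continuous, positive away from $y^*$, and smooth near $y^*$. There $D(y)\sim\kappa(y-y^*)^2$, with
$$\kappa=\frac{-g''(x^*)}{2\alpha'(x^*)^2}=\frac{k+w}{2kw\,g^*}.$$
Consequently,
$$\int_0^{\alpha(1)}\frac{dy}{\delta+D(y)}\sim\frac{\pi}{\sqrt{\kappa\delta}}. \tag{6}$$

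Split this integral into the $m$ steps $[y_j,y_{j+1}]$. Fix $\varepsilon\in(0,1/2)$, and choose $\eta>0$ so that $|D'|\le\varepsilon$ within distance $2\eta$ of $y^*$. For $\delta<\eta/2$, a step that starts within $\eta$ of $y^*$ stays within $2\eta$ of it. Along such a step, $\delta+D$ lies between $1-\varepsilon$ and $1+\varepsilon$ times the length of the step. The step thus contributes between $1/(1+\varepsilon)$ and $1/(1-\varepsilon)$ to (6).

The other steps have lengths bounded below independently of $m$, so their number is bounded. For small $\delta$, they also stay a fixed distance from $y^*$. This is clear to the right of $y^*$. To the left, it holds because $y+D(y)=\beta(\alpha^{-1}(y))+g^*$ is strictly increasing and equals $y^*$ at $y^*$. Their total contribution to (6) is therefore bounded.

Since $\varepsilon$ is arbitrary, $m\sim\pi/\sqrt{\kappa\delta}$. Hence $\delta\sim\pi^2/(\kappa m^2)$, as claimed. ∎
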